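# Causal Inference from One Trajectory without Mixing Rates: Which Topologies Can Be Learned

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Algorithms that recover the causal structure of a network of processes must decide which directed informations are exactly equal or exactly zero. We determine when the structure can be recovered from one trajectory of a stationary finite-alphabet network, with no Markov assumption and no known mixing rate. For absolutely regular (β-mixing) networks, one algorithm recovers every graph almost surely. It treats each process separately and, given an indegree bound $K$, uses statistics of only $K+1$ processes. For strongly mixing (α-mixing) networks no algorithm recovers every graph, and we give a necessary and sufficient combinatorial condition for a set of candidate topologies to be learnable. We do the same for ergodic networks.**

## I. INTRODUCTION

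The generative model graph of a network of processes records which pasts are needed to predict each process. Quinn, Kiyavash, and Coleman [1] showed that knowledge about the topology makes this graph easier to find. If every indegree is at most $K$, the parents of a process can be obtained by maximizing directed information over sets of $K$ processes and intersecting the maximizers. The processes may have arbitrary memory.

That procedure takes exact statistics as input, while an experiment supplies one finite recording. Directed information rates can be estimated consistently, but consistent estimates do not reveal exact ties. The usual remedy is a threshold that tends to zero more slowly than the estimation error. Choosing it requires a convergence rate, and hence a quantitative assumption about memory.

We ask whether the graph can be learned without such an assumption and, when it cannot, what must be known about the topology. There are three results.

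- **Absolutely regular networks.** Nothing needs to be known. One algorithm recovers every graph, however slowly the network mixes (Theorem 4.4). It rests on a strongly consistent test of Granger non-causality that is valid for all absolutely regular finite-alphabet processes (Theorem 4.3).
- **Strongly mixing networks.** A set of candidate graphs is learnable if and only if none of its members *imitates* another, a relation defined through common ancestors (Theorem 6.4). A set closed under edge deletion is learnable if and only if it consists of multitrees (Corollary 6.5). Thus, knowing that the graph is a forest is enough, and knowing an indegree bound is not.
- **Ergodic networks.** A set of graphs is learnable if and only if none of its members contains another (Theorem 6.4).

The results hold for every finite alphabet with at least two letters. They are asymptotic, and we claim no sample size bounds.

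## II. RELATED WORK

Graphical models based on Granger causality [3] are developed in [2], [4]. The statistical guarantees for recovering them in [2], [6], [7] assume finite-order Markov structure. Schamberg and Coleman [8] show that subprocesses of a Markov network are typically not Markov, which biases such estimators. Jiao et al. [5] estimate directed information rates of ergodic processes, but do not decide whether a rate is zero. The nonparametric test of Hiemstra and Jones [9] fixes the number of lags and prescribes a decay of the β-mixing coefficients. We know of no earlier consistent test for unrestricted lags and unknown mixing rates.

Nobel [10] gives sufficient conditions for testing between families of ergodic processes. Ryabko shows that equality of two process laws cannot be tested for stationary codings of i.i.d. sequences [11]. He also shows that ergodic processes can be split into independent groups when the number of groups is known [12]. The latter result is the closest precedent for our use of prior topological knowledge.

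Several of our tools are borrowed. Lemma 4.1 is a simple case of a theorem of Marton and Shields [13]. The one-sided likelihood ratio bounds are Barron's code length argument [14]. The test in Lemma 5.3 and its bound under the null adapt the shift test of Harris [15]. Defeating an estimator in stages follows [11], [16]. Our cancellation of shared keys along a tree is that of Chaum [17], and our mixing estimate is a nonadaptive form of the revealment argument in [18]. We prove the versions that we need.

After the definitions, we treat absolutely regular networks. We then give algorithms for restricted topologies under weaker assumptions, and finally show that the restrictions are necessary.

## III. DEFINITIONS

### A. Notation and Information Theoretic Definitions

- Let $[m]=\{1,\dots,m\}$ and $[m]_i=[m]\setminus\{i\}$. The alphabet $\mathsf X$ has $q$ letters, $2\le q<\infty$. Logarithms are natural, and $\|\mu-\nu\|=\sup_E|\mu(E)-\nu(E)|$.
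- $X=(X_i(t):i\in[m],\,t\in\mathbb Z)$ is stationary and ergodic. We write $X_S$ for the processes in $S$, $X_S[a,b]$ for their values at times $a,\dots,b$, and $X_S(<t)$ for their values before $t$. Let $\mathcal F_t=\sigma(X(s):s\le t)$, and let $P_k$ be the law of $X[1,k]$.
- Given $i$ and $S\subseteq[m]_i$, put $S^+=S\cup\{i\}$. The *predictor* of $S$ is the conditional law of $X_i(0)$ given $X_{S^+}(<0)$, and
$$h_i(S)=H\big(X_i(0)\mid X_{S^+}(<0)\big).$$
For $S\subseteq T\subseteq[m]_i$, the causally conditioned directed information rate is
$$\mathrm I(X_{T\setminus S}\to X_i\,\|\,X_S)=h_i(S)-h_i(T).$$
It is nonnegative, and it vanishes exactly when the two predictors agree almost surely (a.s.).
- $X$ is *absolutely regular* if, as $g\to\infty$,
$$\beta(g)=\mathbb E\,\big\|\mathbb P(X[g,\infty)\in\cdot\mid\mathcal F_0)-\mathbb P(X[g,\infty)\in\cdot)\big\|\to0 .$$
It is *strongly mixing* if $\sup|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|\to0$, where $E\in\mathcal F_0$ and $E'\in\sigma(X[g,\infty))$. It is *ρ-mixing* if the maximal correlation $\rho(g)$ between these two σ-fields tends to zero, and *finitely dependent* if they are independent for some $g$. It is *regular*, or purely nondeterministic, if $\bigcap_t\mathcal F_t$ is trivial.

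Absolute regularity and ρ-mixing each imply strong mixing, which implies regularity. Every finite-valued function of a stationary aperiodic Harris recurrent Markov chain is absolutely regular [19].

We use one concentration bound. Let $d_t$, for at most $n$ consecutive values of $t$, be adapted to a filtration $(\mathcal H_t)$, with $|d_t|\le2$ and $\mathbb E[d_t\mid\mathcal H_{t-r}]=0$. Azuma's inequality, applied to each residue class modulo $r$, gives
$$\mathbb P\Big(\Big|\sum_t d_t\Big|>r\,n^{2/3}\Big)\le 2r\exp(-n^{1/3}/8).\tag{1}$$

### B. Generative Model Graphs and Learnability

We use stationary versions of the positivity and strict causality conditions in [1], [2].

*Assumption 1:* Almost surely, for every $x\in\mathsf X^m$,
$$\mathbb P(X(0)=x\mid\mathcal F_{-1})=\prod_{i=1}^m\mathbb P(X_i(0)=x_i\mid\mathcal F_{-1})>0 .$$

A *network* is a stationary ergodic process satisfying Assumption 1. Call $S\subseteq[m]_i$ *sufficient* for $i$ if $h_i(S)=h_i([m]_i)$. The uniqueness of minimal parent sets [2] extends to infinite pasts.

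*Lemma 3.1:* In a network, the sufficient sets for $i$ are exactly the supersets of one set $A(i)$.

*Proof:* Supersets of sufficient sets are sufficient, so it is enough to prove closure under intersection. Let $S,T$ be sufficient, let $C=S^+\cap T^+$, and let $f$ be the predictor of $[m]_i$. Split the past into $y=X[-n,-1]$ and $z=X(<-n)$.

By positivity, for almost every $z$, every $y$ has positive conditional probability. So, on the full product set of blocks, $f(y,z)$ depends on $y$ only through $y_{S^+}$, and also only through $y_{T^+}$. If $y,y'$ agree on $C$, the block equal to $y$ on $S^+$ and to $y'$ elsewhere shows that $f(y,z)=f(y',z)$. Hence $f$ is measurable with respect to $X_C(<0)$ and $\mathcal F_{-n-1}$. For every $n\ge 0$, therefore,
$$h_i(S\cap T)-h_i([m]_i)\le a_n:=\mathrm I\big(X_C(0);\mathcal F_{-n-1}\mid X_C(<0)\big).$$
By stationarity and the chain rule,
$$\begin{aligned}\sum_{n=0}^{N-1}a_n&=\mathrm I\big(X_C[0,N-1];\mathcal F_{-1}\mid X_C(<0)\big)\le \mathrm I\big(X[0,N-1];\mathcal F_{-1}\big)\\&=H(X[0,N-1])-N\,H(X(0)\mid\mathcal F_{-1})=o(N).\end{aligned}$$
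Thus $\inf_n a_n=0$, and $S\cap T$ is sufficient. ∎

*Definition 3.2:* The *generative model graph* has an edge $j\to i$ if $j\in A(i)$. The *family* of $i$ is $A(i)\cup\{i\}$.

By Lemma 3.1, $j\to i$ is an edge exactly when $\mathrm I(X_j\to X_i\,\|\,X_{[m]\setminus\{i,j\}})>0$. So this is also the directed information graph. All graphs below are directed graphs on $[m]$ without self-loops, and inclusion refers to edge sets.

*Definition 3.3:* A set $\mathcal G$ of graphs is *learnable* over a class of networks if there are estimators $\hat G_n=\hat G_n(X[1,n])$ with the following property. For every network in the class whose graph $G$ lies in $\mathcal G$, almost surely $\hat G_n=G$ for all large $n$.

Our impossibility results also exclude convergence in probability.

## IV. DISCOVERING GENERATIVE MODEL GRAPHS OF ABSOLUTELY REGULAR NETWORKS

Unknown memory can create a false edge that persists over arbitrarily long windows.

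*Example 1:* Let $B,N,N'$ be independent i.i.d. sequences of signs with means $0,\frac12,\frac12$, and put
$$X_1(t)=(B_t,\;B_{t-L-1}N_t),\qquad X_2(t)=B_{t-L}N'_t .$$
The only edge is $1\to2$. Now consider the network in which $X_2$ is i.i.d. and the second coordinate of $X_1(t)$ is a noisy copy of $X_2(t-1)$, with correlation $\frac14$. Its only edge is $2\to1$. The two networks have the same law on every window of length $L$.

In this example, the false parent helps to predict only about the first $L$ symbols of a block. Its total contribution is bounded, while that of a true parent grows linearly with the block length. We will show that absolute regularity always makes the false contribution bounded *in probability*. The argument does not control its mean, so we compare quantiles of code lengths instead of entropies.

Let $k=\lfloor\sqrt{\log n}\rfloor$, and let $R_n$ be the empirical law of the $n-k+1$ blocks of length $k$ in $X[1,n]$. There are $q^{mk}=n^{o(1)}$ possible blocks.

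*Lemma 4.1:* If $X$ is absolutely regular, then $\|R_n-P_k\|\to0$ a.s.

*Proof:* Fix $g$. Let $P^{(t)}$ be the law of $X[t,t+k-1]$ given $\mathcal F_{t-g}$, and let $\bar P_n$ be its average over $1\le t\le n-k+1$. For each block $w$, apply (1) with $r=k+g$ to
$$d_t=\mathbf 1\{X[t,t+k-1]=w\}-P^{(t)}(w).$$
A union bound and the Borel–Cantelli lemma give $\|R_n-\bar P_n\|\to0$ a.s.

Next, $\|P^{(t)}-P_k\|\le\Delta_t$, where $\Delta_t$ is the distance between the law of $X[t,\infty)$ given $\mathcal F_{t-g}$ and its unconditional law. The sequence $\Delta_t$ is stationary and ergodic with mean $\beta(g)$. Hence $\limsup_n\|R_n-P_k\|\le\beta(g)$ a.s. Let $g\to\infty$. ∎

Fix $i$. For a law $R$ on blocks of length $k$ and $S\subseteq[m]_i$, define
$$\Lambda_R^S(x)=-\sum_{t=1}^k\log R\big(x_i(t)\mid x_{S^+}[1,t-1]\big),\qquad W_k^S=-\sum_{t=1}^k\log\mathbb P\big(X_i(t)\mid X_{S^+}(<t)\big).$$
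Conditional laws given $R$-null events are taken to be uniform. The first quantity is a causally conditioned code length computed from $R$. The second is the ideal code length, which uses the true law and the infinite past. The next lemma bounds their difference independently of $k$.

*Lemma 4.2:* For all $k,g\ge1$, all $\epsilon\in(0,1)$, and every fixed law $R$,
$$\mathbb P\Big(\big|\Lambda_R^S(X[1,k])-W_k^S\big|>mg\log q+\log\frac4{\epsilon^2}\Big)\le3\epsilon+2\beta(g)+2\|R-P_k\| .$$

*Proof:* Passing to $X_{S^+}$ increases neither $\beta(g)$ nor $\|R-P_k\|$, so assume $S^+=[m]$. Define
$$a=\prod_{t=1}^k\frac{R(X_i(t)\mid X[1,t-1])}{\mathbb P(X_i(t)\mid\mathcal F_{t-1})},\qquad b=\prod_{t=1}^k\frac{R(X_S(t)\mid X[1,t-1],X_i(t))}{\mathbb P(X_S(t)\mid\mathcal F_{t-1},X_i(t))}.$$
Then $\log a=W_k^S-\Lambda_R^S(X[1,k])$. Each factor has conditional mean at most one given $\mathcal F_{t-1}$, so $\mathbb Ea\le1$ and $\mathbb Eb\le1$. Outside an event of probability $2\epsilon$, both $a$ and $b$ are at most $1/\epsilon$.

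For a lower bound on $a$ we use the product $ab$. Put $V=X[1,k]$ and $V'=X[g,k]$, the latter being empty if $k<g$. Then $ab=R(V)/\mathbb P(V\mid\mathcal F_0)$. Any two laws on a finite set satisfy
$$\mu\{x:\nu(x)<\mu(x)/2\}\le2\|\mu-\nu\|.\tag{2}$$
We have three estimates.

1. By (2), $R(V)\ge\frac12\mathbb P(V)$, except with probability $2\|R-P_k\|$.
2. Given $V'$, the block $V$ has at most $q^{mg}$ values. So $\mathbb P(V)\ge\epsilon q^{-mg}\,\mathbb P(V')$, except with probability $\epsilon$.
3. By (2), applied conditionally on $\mathcal F_0$, we have $\mathbb P(V')\ge\frac12\mathbb P(V'\mid\mathcal F_0)\ge\frac12\mathbb P(V\mid\mathcal F_0)$, except with probability $2\beta(g)$.

Together they give $ab\ge\epsilon q^{-mg}/4$. Outside all the exceptional events, $\epsilon^2q^{-mg}/4\le a\le1/\epsilon$. ∎

Define the empirical quantiles
$$\lambda_p(S)=\min\big\{u:\ R_n\{x:\Lambda_{R_n}^S(x)\le u\}\ge p\big\}.$$
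They depend only on the observations of $X_{S^+}$. Say that $T$ *beats* $S$ if
$$\lambda_{1/3}(S)>\lambda_{2/3}(T)+\sqrt k.\tag{3}$$

*Theorem 4.3:* Let $X$ be absolutely regular; Assumption 1 is not required. Almost surely, the following hold for all large $n$.

1. If $h_i(S)>h_i(T)$, then $T$ beats $S$.
2. If $h_i(S)<h_i(T)$, or if $S$ and $T$ have the same predictor, then $T$ does not beat $S$.

In particular, for $S\subseteq T$, (3) is a strongly consistent test of whether $\mathrm I(X_{T\setminus S}\to X_i\,\|\,X_S)>0$.

*Proof:* Fix a trajectory for which Lemma 4.1 holds. The laws $R_n$ are now deterministic, and we apply Lemma 4.2 to a fresh copy of $X$. Since $\epsilon$ and $\beta(g)$ can be made arbitrarily small,
$$\mathbb P\big(|\Lambda_{R_n}^S(X[1,k])-W_k^S|>\sqrt k/2\big)\to0,\tag{4}$$
and likewise for $T$. The ergodic theorem gives $W_k^S/k\to h_i(S)$. The probabilities of any set of blocks under $P_k$ and $R_n$ differ by $o(1)$. Hence $\Lambda_{R_n}^S/k\to h_i(S)$ in $R_n$-probability, and $\lambda_p(S)/k\to h_i(S)$ for $p=\frac13,\frac23$. This settles the cases with $h_i(S)\ne h_i(T)$.

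If the predictors agree, then $W_k^S=W_k^T$ a.s. By (4), $\Lambda_{R_n}^S\le\Lambda_{R_n}^T+\sqrt k$ with $P_k$-probability tending to one, and hence with $R_n$-probability tending to one. Therefore
$$R_n\{\Lambda_{R_n}^S\le\lambda_{2/3}(T)+\sqrt k\}\ge\tfrac23-o(1),$$
so (3) eventually fails. ∎

We now use (3) in place of the exact maximization in Algorithm 2 of [1].

**Algorithm 1. QuantileRecovery**

**Input:** the sample $X[1,n]$ and indegree bounds $K_1,\dots,K_m$ (take $K_i=m-1$ if no bound is known).

1. **For** $i\in[m]$
2. &emsp; $\mathcal S\leftarrow\{S\subseteq[m]_i:|S|\le K_i\}$
3. &emsp; Compute $\lambda_{1/3}(S)$ and $\lambda_{2/3}(S)$ for each $S\in\mathcal S$
4. &emsp; $\mathcal S^*\leftarrow\{S\in\mathcal S:\text{no }T\in\mathcal S\text{ beats }S\}$
5. &emsp; $parents(i)\leftarrow\bigcap_{S\in\mathcal S^*}S$

*Theorem 4.4:* For every absolutely regular network with $|A(i)|\le K_i$ for all $i$, Algorithm 1 almost surely returns the generative model graph for all large $n$.

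*Proof:* Apply Theorem 4.3 to the finitely many pairs of candidates. A set that is not sufficient is eventually beaten by $A(i)$. If $S$ is sufficient, then every $T$ either has the same predictor or has $h_i(T)>h_i(S)$, so $S$ is eventually unbeaten. By Lemma 3.1, $\mathcal S^*$ eventually consists of the candidates containing $A(i)$, and $A(i)$ is one of them. ∎

## V. DISCOVERING GENERATIVE MODEL GRAPHS WITH RESTRICTED TOPOLOGIES

Without absolute regularity, two operations remain available. We can order unequal entropy rates and, for regular networks, test unconditional independence.

*Lemma 5.1:* Let $\hat h_i(S)$ be the conditional entropy of $x_i(k)$ given $x_{S^+}[1,k-1]$ under $R_n$. For every ergodic $X$, $\hat h_i(S)\to h_i(S)$ a.s.

*Proof:* Conditioning on only the last $r$ symbols cannot decrease the entropy. So $\limsup\hat h_i(S)\le H(X_i(0)\mid X_{S^+}[-r,-1])$, which tends to $h_i(S)$ as $r\to\infty$.

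For the lower bound, $(n-k+1)\hat h_i(S)$ is the total log loss, at times $k,\dots,n$, of the empirical conditional probability table. This table belongs to a deterministic list of at most $D_n=(n+1)^{q^{mk}}=e^{o(n)}$ tables. For each fixed table, its likelihood ratio against the true predictor of $S$ has mean at most one. The probability that any of these ratios exceeds $n^2D_n$ is at most $n^{-2}$. Thus, almost surely,
$$(n-k+1)\hat h_i(S)\ge-\sum_{t=k}^n\log\mathbb P\big(X_i(t)\mid X_{S^+}(<t)\big)-o(n)=n\,h_i(S)-o(n).\qquad∎$$

*Lemma 5.2:* In a regular network, let $B,C\subseteq[m]$ be disjoint sets, each containing the parents of all its members. Then $X_B$ and $X_C$ are independent.

*Proof:* By Assumption 1, the law of $X_{B\cup C}[-n+1,r]$ given $\mathcal F_{-n}$ is the product of the one-step conditional laws of its coordinates. The factors for $B$ involve only $X_B$, and those for $C$ only $X_C$. So any two cylinder events of $X_B$ and $X_C$ are conditionally independent given $\mathcal F_{-n}$ for large $n$. Reverse martingale convergence and regularity remove the conditioning. ∎

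*Lemma 5.3:* For disjoint $B,C$, there is a test of independence of $X_B$ and $X_C$ that is a.s. eventually correct for every regular $X$.

*Proof:* List all pairs $(\phi_r,\psi_r)$, $r\ge1$, where $\phi_r(t)$ and $\psi_r(t)$ are the indicators that given words of a common length $\ell_r$ start at time $t$ in $X_B$ and $X_C$. Order them so that $\ell_r\le r$. Independence holds exactly when $\phi_r(0)$ and $\psi_r(0)$ are uncorrelated for every $r$.

Take the largest $N=4^j$ with $4N\le n$. Let $V_r(s)$ be the absolute value of the empirical covariance of $\phi_r(t)$ and $\psi_r(t+s)$ over $N<t\le2N$. Call $s$ a *peak* of $V_r$ if $V_r(s)>V_r(s')$ whenever $2^j\le|s-s'|\le N$. Declare dependence if $0$ is a peak of $V_r$ for some $r\le j$. This uses only $X[1,n]$.

Under independence, $(V_r(s))_{s\in\mathbb Z}$ is stationary. Any two peaks in $\{1,\dots,N\}$ are less than $2^j$ apart, so there are at most $2^j$ of them. Hence $0$ is a peak with probability at most $2^{-j}$. As $\sum_j j2^{-j}<\infty$, the test errs finitely often.

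Under dependence, fix a correlated pair, drop the index $r$, and center $\phi$ and $\psi$. Then $V(0)$ has a positive limit. It remains to show that $V(s)\to0$ uniformly over $2^j\le|s|\le N$. The product of the empirical means vanishes uniformly, because the empirical mean of $\phi$ tends to zero.

Fix $g$ and put $\tilde\psi(u)=\mathbb E[\psi(u)\mid\mathcal F_{u-g}]$. For $s\ge2^j\ge g+\ell$, the variables
$$d_t=\phi(t)\big(\psi(t+s)-\tilde\psi(t+s)\big)$$
satisfy the hypotheses of (1) with $\mathcal H_t=\mathcal F_{t+s+\ell}$ and lag $g+\ell$. By a union bound over $s$, their averages a.s. tend to zero uniformly. The average of $\phi(t)\tilde\psi(t+s)$ is bounded in absolute value, for all these $s$, by
$$\frac1N\sum_{u=1}^{3N}|\tilde\psi(u)|\ \longrightarrow\ 3\,\mathbb E|\tilde\psi(0)| .$$
By regularity, this limit tends to zero as $g\to\infty$. For negative $s$, exchange the roles of $\phi$ and $\psi$. ∎

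The next definition describes the pairs of graphs that these operations fail to separate.

*Definition 5.4:* Two nodes are *related* in $G$ if they have a common ancestor in $G$, where each node counts as its own ancestor. We say that $G$ *imitates* $G'$ if $G\subsetneq G'$ and every family of $G'$ is connected when we join those of its members that are related in $G$.

*Example 2:* Let $G$ have edges $1\to3$, $2\to3$, and $1\to4$. It does not imitate $G\cup\{2\to4\}$, since node $2$ is related to no other member of the family $\{1,2,4\}$. It does imitate the larger graph $G\cup\{2\to4,\,3\to4\}$, since node $3$ connects the family $\{1,2,3,4\}$.

**Algorithm 2. TournamentRecovery**

**Input:** the sample $X[1,n]$ and a set $\mathcal G$ in which no graph imitates another.

1. **For** each pair of distinct $G,G'\in\mathcal G$
2. &emsp; **If** neither contains the other, the graph with the smaller value of $\sum_i\hat h_i(\text{parents of }i)$ wins
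3. &emsp; **Else**, with $G\subsetneq G'$, split the $G'$-family of some $i$ into $B\ni i$ and $C\ne\emptyset$, with no node of $B$ related in $G$ to a node of $C$
4. &emsp;&emsp; $G$ wins if the test of Lemma 5.3 accepts independence of $X_B$ and $X_C$; otherwise $G'$ wins
5. Return the graph that wins all its contests, or any graph if there is none

*Theorem 5.5:* Algorithm 2 learns $\mathcal G$ over regular networks. If no graph in $\mathcal G$ contains another, it learns $\mathcal G$ over all ergodic networks.

*Proof:* We show that the true graph eventually wins each of its contests. In line 2, the true graph minimizes every term $h_i(\cdot)$. Its opponent omits a true parent of some node, so its sum is strictly larger by Lemma 3.1. Lemma 5.1 then applies, and needs only ergodicity.

In line 3, the split exists because $G$ does not imitate $G'$. If $G$ is true, then $B$ and $C$ have disjoint sets of ancestors, and Lemma 5.2 gives independence. If $G'$ is true, independence of $X_B$ and $X_C$ would make $B\setminus\{i\}$ sufficient for $i$. This is impossible, since it is a proper subset of $A(i)$. Lemma 5.3 completes the proof. ∎

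## VI. TOPOLOGIES THAT CANNOT BE DISCOVERED

We now show that no algorithm learns more sets of graphs than Algorithm 2 does. The plan is to place infinitely many versions of Example 1 in one network. We first divide each process into channels that do not interfere with each other.

### A. Channels and Modules

We construct binary processes. For a larger alphabet, replace each $0$ by an independent uniform letter other than $1$. This affects neither the graph nor any of the arguments.

The noise $\omega(t)=(\zeta_v(t),\eta_v(t),U_v(t))_{v\in[m]}$ consists of mutually independent fair bits $\zeta$, fair signs $\eta$, and uniform variables $U$ on $[0,1]$. Node $v$ has a *marker* at $t$ if
$$M_v(t):=\zeta_v(t-1)(1-\zeta_v(t))=1 .$$
Markers are never adjacent. Time $t$ is a *slot* of $v$ if $M_v(t-1)=1$. Outside slots, $X_v(t)=M_v(t)$. In a slot, $X_v(t)=(1+y)/2$ for a sign $y$ specified below.

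Whatever the signs are, $M_v(t)=X_v(t)(1-M_v(t-1))$. Since zeros occur infinitely often in the past, the past of $X_v$ determines its past markers.

The *label* of a slot is the distance $c\ge2$ between the two markers preceding it. A *channel* is a pair $\gamma=(v,c)$. It is *open* at $t$, written $e_\gamma(t)=1$, if $t$ is a slot of $v$ with label $c$; otherwise $e_\gamma(t)=0$. Being open has positive probability and depends only on $\zeta_v[t-c-2,t-1]$. Two times at which $\gamma$ is open are at least $c$ apart. Let $Y_\gamma(t)$ be the sign in the slot if $\gamma$ is open, and $0$ otherwise.

A channel is *free* if its sign is $\eta_v(t)$. Otherwise it has a *rule*, consisting of a strength $\epsilon\in(0,\frac12]$ and an input $Z_\gamma(t)$ that is a product of values of other channels at fixed positive lags. Its sign is $Z_\gamma(t)$ if $U_v(t)\le\epsilon$ and $Z_\gamma(t)\ne0$, and is $\eta_v(t)$ otherwise.

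A *module* is a finite set of channels whose rules refer only to each other, without cycles. We use disjoint modules and leave all other channels free. Then $X$ is stationary and ergodic, and $X(t)$ is a function of $\omega(\le t)$. With finitely many modules, $X$ is finitely dependent.

Given the pasts of $M,\eta,U$, the variables $X_v(t)$ are independent, and the probability that $X_v(t)=1$ is
$$\begin{cases}(1+\epsilon Z_\gamma(t))/2&\text{if a channel }\gamma\text{ of }v\text{ with a rule is open},\\ 1/2&\text{if a free channel of }v\text{ is open},\\ r/(2r+2)&\text{if the last marker of }v\text{ was at }t-1-r,\ r\ge1.\end{cases}\tag{5}$$
For the last case, the $r$ bits $\zeta_v$ after the marker form one of $r+1$ equally likely nondecreasing words, and $r$ of these end in $1$. All values in (5) are functions of $X(<t)$ and lie in $[\frac14,\frac34]$. So Assumption 1 holds, and every parent of $v$ owns a channel read by a rule of $v$.

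We use two kinds of modules. Let $\emptyset\ne D\subseteq[m]_i$ and $F=D\cup\{i\}$.

A *direct module* for $(i,D)$ has a free channel $\gamma_j$ at each $j\in D$, and a channel $\gamma_i$ at $i$ with input $\prod_{j\in D}Y_{\gamma_j}(t-1)$. It makes every $j\in D$ a parent of $i$. Indeed, flipping $X_j(t-1)$ preserves null sets, by positivity. If $j$ were not a parent, the flip would a.s. leave (5) unchanged for node $i$. But with positive probability all channels of the module are open at the relevant times, and then the flip changes no marker and reverses the input.

A *relay module* for $(i,D)$ is defined when $F$ is connected under relatedness in a graph $G$. It is built as follows.

- Choose a spanning tree on $F$ whose edges join related nodes. For each tree edge $\{u,v\}$, choose a common ancestor and directed paths in $G$ from it to $u$ and to $v$. A path may have length zero.
- For each tree edge, put a new free channel at the ancestor. At each later node of each of the two paths, put a new channel whose input is the preceding channel. Call all these channels *carriers*.
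- At each $u\in F$, put a new *terminal* channel $\gamma_u$. Its input is the product of the last carriers of the paths ending at $u$, one for each tree edge at $u$. The label of $\gamma_i$ exceeds every carrier label of the module by at least two.
- Give the carriers distinct positive integer *ages*, decreasing along each path. For an integer $L\ge1$, a carrier of age $a$ has offset $\tau=-aL$. Put $\tau(\gamma_j)=0$ for $j\in D$ and $\tau(\gamma_i)=1$. A channel $\gamma$ reads an input channel $\delta$ at lag $\tau(\gamma)-\tau(\delta)$.

All rules of the module have the same strength $\epsilon$. Each reads only its own node or a parent in $G$.

*Lemma 6.1:* Start with a network having finitely many modules. Add finitely many relay modules with a common $L$ and with all ages distinct. Alternatively, add the corresponding direct modules on the terminal channels and leave the carriers free. The direct modules can be given positive strengths, independent of $n$ and $L$, such that for every $n$ and all sufficiently large $L$, the two networks have the same law of $X[1,n]$.

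*Proof:* For a relay module, call the values $Y_\gamma(s+\tau(\gamma))$ its *cluster* $s$. Each rule acts within a cluster. Condition on all of $\zeta$. At most one channel of a node is open at a time. So the clusters, the old modules, and the remaining free signs use disjoint noise variables and are independent.

Take $L>n$. A cluster then meets $[1,n]$ either in a single carrier value or only in terminal values. Every carrier value has conditional mean zero, by induction along its path. So an open carrier shows a fair sign, as it would if it were free.

For $\emptyset\ne W\subseteq F$, consider the product of the terminal values indexed by $W$. Averaging over the terminal noise replaces each value by $\epsilon e_{\gamma_u}Z_{\gamma_u}$, and the remaining expectation factors over the tree edges. If $W\ne F$, some tree edge has exactly one end in $W$, and its factor is zero. If $W=F$, the free sign of each tree edge appears squared. Suppressing the time arguments, we obtain
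$$\mathbb E\Big[\prod_{u\in W}Y_{\gamma_u}\,\Big|\,\zeta\Big]=\mathbf 1\{W=F\}\;\epsilon^{\nu}\kappa(s)\prod_{u\in F}e_{\gamma_u},\qquad\kappa(s)=\prod_{\text{carriers }\delta}e_\delta(s+\tau(\delta)),\tag{6}$$
where $\nu$ is the number of rules in the module. A direct module of strength $\epsilon'$ satisfies (6) with $\epsilon'$ in place of $\epsilon^\nu\kappa(s)$.

Call a cluster *complete* if all its terminals are open at times in $[1,n]$. By (6), the signs of the new modules in $[1,n]$ are independent and fair, except that the terminal signs of a complete cluster have law
$$2^{-|F|}\Big(1+\epsilon^\nu\kappa(s)\prod_{u\in F}y_u\Big).\tag{7}$$

Apart from the numbers $\kappa(s)$, the conditional law of $X[1,n]$ depends on $\zeta$ only through $\zeta[-r,n]$, for some $r$ independent of $L$. This block also determines which clusters are complete.

Complete clusters of one module are separated by at least the label of $\gamma_i$. So, for each carrier, the indicators appearing in their $\kappa(s)$ depend on disjoint intervals of $\zeta$. For large $L$, the intervals of different carriers are also disjoint from each other and from $[-r,n]$, because the ages are distinct and positive.

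Given $\zeta[-r,n]$, the numbers $\kappa(s)$ of all complete clusters are therefore independent. Their mean is $\pi=\prod_\delta\mathbb P(e_\delta(0)=1)>0$, which depends only on the module. Averaging the product of the laws (7) replaces each $\kappa(s)$ by $\pi$. Take $\epsilon'=\epsilon^\nu\pi$. ∎

### B. The Converse Theorems

*Theorem 6.2:* Let $G$ imitate $G'$. Suppose that $\mathbb P(\hat G_n=G')\to1$ for every finitely dependent network with graph $G'$. Then there is a ρ-mixing network with graph $G$ for which $\limsup_n\mathbb P(\hat G_n=G')=1$.

*Proof:* Let $X^{(0)}$ have a direct module of strength $\frac12$ for each nonempty parent set of $G$, and put $n_0=1$.

At stage $l\ge1$, choose unused channels and distinct ages for relay modules in $G$, one for each nonempty parent set of $G'$. Let $a_l$ be their largest age and $c_l$ their largest label. The indicator and value of each of these channels at time $t$ depend only on the noise at times $t-\Sigma_l$, where
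$$\Sigma_l=\{aL_l+r:\ 0\le a\le a_l,\ 0\le r\le c_l+3\}.$$
Whatever lag parameter $L_l$ is chosen, $|\Sigma_l|\le b_l:=(a_l+1)(c_l+4)$. Give these modules the strength
$$\epsilon_l=2^{-l}/(m\,b_l\,n_{l-1}).$$

Let $Q^{(l)}$ be $X^{(l-1)}$ with the direct modules of Lemma 6.1 added. It is finitely dependent, has graph $G'$, and does not depend on $L_l$. Choose $n_l>n_{l-1}$ such that $\hat G_{n_l}=G'$ with probability at least $1-2^{-l}$ under $Q^{(l)}$. Then choose $L_l$ by Lemma 6.1 with $n=n_l$, and let $X^{(l)}$ be $X^{(l-1)}$ with the relay modules added.

Let $X$ contain the modules of all the $X^{(l)}$. Its rules follow the edges of $G$, and the initial direct modules make every edge of $G$ present. So its graph is $G$.

Driven by the same noise, $X$ and $X^{(l)}$ agree on $[1,n_l]$ unless $U_v(t)\le\epsilon_{l'}$ for some $v$, some $1\le t\le n_l$, and some $l'>l$. This has probability at most $mn_l\sum_{l'>l}\epsilon_{l'}\le2^{-l}$. Hence, under $X$,
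$$\mathbb P(\hat G_{n_l}=G')\ge1-2^{1-l}.$$

It remains to prove ρ-mixing. Say that stage $l$ is *active* at $t$ if $\min_vU_v(t)\le\epsilon_l$. The channels of an inactive stage behave as free channels. So, for a fixed $r_0$, the value $X(t)$ is determined by $\omega[t-r_0,t]$ and the noise at times $t-\Sigma_l$ for the stages active at $t$.

Fix $g>r_0$. Let $J$ be the set of times $s\le0$ that belong to $t-\Sigma_l$ for some $t\ge g$ and some stage $l$ active at $t$. The set $J$ is a function of $\omega(>0)$, and for every $s\le0$,
$$\mathbb P(s\in J)\le\chi(g):=\sum_{l:\ \max\Sigma_l\ge g}m\,b_l\,\epsilon_l .$$
Since $mb_l\epsilon_l\le2^{-l}$, we have $\chi(g)\to0$. The future $X[g,\infty)$ is measurable with respect to the σ-field $\mathcal H$ generated by $\omega(>0)$ and the noise at the times in $J$.

Let $f$ be a centered, square integrable function of $\omega(\le0)$. Write $f=\sum_Tf_T$ for its orthogonal Hoeffding decomposition over finite nonempty sets of times. As $J$ is independent of $\omega(\le0)$, we have $\mathbb E[f\mid\mathcal H]=\sum_{T\subseteq J}f_T$ and
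$$\mathbb E\big[\mathbb E[f\mid\mathcal H]^2\big]=\sum_T\mathbb P(T\subseteq J)\,\mathbb Ef_T^2\le\chi(g)\,\mathbb Ef^2 .$$
Thus $\rho(g)\le\sqrt{\chi(g)}\to0$. ∎

In an ergodic network, a shared clock can take the place of a common ancestor.

*Theorem 6.3:* Let $G\subsetneq G'$. Suppose that $\mathbb P(\hat G_n=G')\to1$ for every ergodic network with graph $G'$. Then there is an ergodic network with graph $G$ for which $\limsup_n\mathbb P(\hat G_n=G')=1$.

*Proof:* We also allow inputs of the form $Z_\gamma(t)=w(t+\theta_l)$. Here $w$ is a fixed sign sequence with prime period $p_l$, the primes are distinct, and the phases $\theta_l$ are uniform modulo $p_l$ and independent of each other and of $\omega$. The phases form an ergodic rotation by the Chinese remainder theorem. Its product with the i.i.d. noise is ergodic, so the resulting process is ergodic.

Formula (5) holds conditionally on the phases. Moreover, the averages of $Y_\gamma(t-rp_l)$ over $r\ge1$ converge a.s. to $\epsilon\,\mathbb P(e_\gamma(0)=1)\,Z_\gamma(t)$. So each periodic input is a function of the past of its own node. Hence (5) is also the conditional law given $X(<t)$ alone, Assumption 1 holds, and periodic inputs create no edges.

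Start from $X^{(0)}$ and $n_0$ as before. At stage $l$, put $\epsilon_l=2^{-l}/(mn_{l-1})$. For each edge $j\to i$ of $G'$, choose unused channels $\gamma$ at $j$ and $\gamma'$ at $i$. Form $Q^{(l)}$ by adding to $X^{(l-1)}$ a direct module of strength $\epsilon_l^2$ on each such pair. This network has graph $G'$. Choose $n_l>n_{l-1}$ such that $\hat G_{n_l}=G'$ with probability at least $1-2^{-l}$ under $Q^{(l)}$.

To form $X^{(l)}$, give each pair instead the strength $\epsilon_l$ and the inputs
$$Z_\gamma(t)=w_{ji}(t+\theta_l),\qquad Z_{\gamma'}(t)=w_{ji}(t-1+\theta_l).$$
Choose a new prime $p_l$ and the sequences $w_{ji}$ so that the array $(w_{ji}(t+\theta_l))$, over all edges and $0\le t\le n_l$, is within $2^{-l}$ of uniform in total variation. By the law of large numbers, randomly chosen sequences of a large period achieve this with high probability.

If the array were exactly uniform, then given $\zeta$ the pairs $(Y_\gamma(t-1),Y_{\gamma'}(t))$ would be independent, with zero means and product mean $\epsilon_l^2e_\gamma(t-1)e_{\gamma'}(t)$. This is their law under $Q^{(l)}$. So the laws of $X^{(l)}$ and $Q^{(l)}$ on $[1,n_l]$ differ by at most $2^{-l}$.

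The network containing all stages has graph $G$. As before, it agrees with $X^{(l)}$ on $[1,n_l]$ except with probability $2^{-l}$. Hence $\mathbb P(\hat G_{n_l}=G')\ge1-3\cdot2^{-l}$. ∎

### C. The Classification

*Theorem 6.4:* Let $\mathcal G$ be any set of graphs on $[m]$.

1. $\mathcal G$ is learnable over absolutely regular networks.
2. $\mathcal G$ is learnable over strongly mixing networks if and only if no member of $\mathcal G$ imitates another. The same criterion holds over ρ-mixing networks and over regular networks.
3. $\mathcal G$ is learnable over ergodic networks if and only if no member of $\mathcal G$ contains another.

*Proof:* Part 1 is Theorem 4.4. Sufficiency in parts 2 and 3 is Theorem 5.5. Necessity in part 2 follows from Theorem 6.2, since finitely dependent and ρ-mixing networks belong to all three classes. Necessity in part 3 is Theorem 6.3. ∎

Sparsity assumptions such as indegree bounds are preserved when an edge is deleted, and for such assumptions the criterion simplifies. A *multitree* is a graph with no directed cycle and at most one directed path from any node to any other.

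*Corollary 6.5:* A set $\mathcal G$ closed under edge deletion is learnable over strongly mixing networks if and only if all its members are multitrees.

*Proof:* Let $G\subsetneq G'$ with $G'$ a multitree, and let $j\to i$ be an edge of $G'$ missing from $G$. Suppose that $j$ had a common ancestor in $G$ with $i$, or with another $G'$-parent of $i$. Then $G'$ would contain a directed cycle or two paths from that ancestor to $i$. So $j$ is related to no other member of the family of $i$, and $G$ does not imitate $G'$.

Conversely, a graph that is not a multitree has a subgraph $G'$ whose edges form either a directed cycle or two internally disjoint directed paths with the same ends. Obtain $G$ by deleting one edge of the cycle, or the last edge of one path. In $G$, all nodes of the cycle or paths descend from a single node, so $G$ imitates $G'$. Both graphs lie in $\mathcal G$. ∎

Table 1 applies these results to the kinds of prior knowledge considered in [1] and to some variants.

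| Prior knowledge | Absolutely regular | Strongly mixing | Ergodic |
|---|:-:|:-:|:-:|
| Directed spanning tree | Yes | Yes | Yes |
| Exact indegrees, or exact number of edges | Yes | Yes | Yes |
| Forest, or multitree | Yes | Yes | No |
| Acyclic, indegree at most $K$ ($K\ge2$) | Yes | No | No |
| Indegree at most $K$ ($K\ge1$) | Yes | No | No |
| None | Yes | No | No |

Table 1. Learnability from one trajectory with no known mixing rate, for $m\ge3$.

## REFERENCES

[1] C. Quinn, N. Kiyavash, and T. Coleman, "A minimal approach to causal inference on topologies with bounded indegree," in *Proc. IEEE Conf. Decision and Control and European Control Conf.*, 2011.

[2] C. Quinn, N. Kiyavash, and T. Coleman, "Directed information graphs," *IEEE Trans. Inf. Theory*, vol. 61, no. 12, 2015.

[3] C. Granger, "Investigating causal relations by econometric models and cross-spectral methods," *Econometrica*, vol. 37, no. 3, 1969.

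[4] M. Eichler, "Graphical modelling of multivariate time series," *Probab. Theory Related Fields*, vol. 153, 2012.

[5] J. Jiao, H. Permuter, L. Zhao, Y.-H. Kim, and T. Weissman, "Universal estimation of directed information," *IEEE Trans. Inf. Theory*, vol. 59, no. 10, 2013.

[6] I. Kontoyiannis and M. Skoularidou, "Estimating the directed information and testing for causality," *IEEE Trans. Inf. Theory*, vol. 62, no. 11, 2016.

[7] S. Molavipour, G. Bassi, and M. Skoglund, "Testing for directed information graphs," arXiv:2108.11074.

[8] G. Schamberg and T. Coleman, "On the bias of directed information estimators," arXiv:1902.00580.

[9] C. Hiemstra and J. Jones, "Testing for linear and nonlinear Granger causality in the stock price-volume relation," *J. Finance*, vol. 49, no. 5, 1994.

[10] A. Nobel, "Hypothesis testing for families of ergodic processes," *Bernoulli*, vol. 12, no. 2, 2006.

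[11] D. Ryabko, "Discrimination between B-processes is impossible," *J. Theoret. Probab.*, vol. 23, 2010.

[12] D. Ryabko, "Independence clustering (without a matrix)," arXiv:1703.06700.

[13] K. Marton and P. Shields, "Entropy and the consistent estimation of joint distributions," *Ann. Probab.*, vol. 22, no. 2, 1994.

[14] A. Barron, "Logically smooth density estimation," Ph.D. dissertation, Stanford University, 1985.

[15] K. Harris, "A shift test for independence in generic time series," arXiv:2012.06862.

[16] D. Ornstein and B. Weiss, "How sampling reveals a process," *Ann. Probab.*, vol. 18, no. 3, 1990.

[17] D. Chaum, "The dining cryptographers problem: Unconditional sender and recipient untraceability," *J. Cryptology*, vol. 1, 1988.

[18] O. Schramm and J. Steif, "Quantitative noise sensitivity and exceptional times for percolation," *Ann. of Math.*, vol. 171, no. 2, 2010.

[19] R. Bradley, "Basic properties of strong mixing conditions. A survey and some open questions," *Probab. Surveys*, vol. 2, 2005.
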